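# Which Coherent Risk Measures Reduce to Nominal Problems? A Characterization of Entropic Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider 0/1 optimization with independent bounded costs that have ambiguous distributions and nonnegative worst-case means. Long and Qi showed that the worst-case Entropic Value-at-Risk (EVaR) can be approximately minimized through a sequence of nominal problems. We determine all law-invariant coherent risk measures with this property, taking the worst case over mixtures of the admissible product distributions, as their definition does. They are exactly the convex combinations of an EVaR and the essential supremum. For every other such measure, some fixed accuracy requires exponentially many nominal problems, and it is NP-hard to attain on a family whose nominal problems are easy. If the worst case is taken over product distributions only, the same lower bounds hold for every such measure that is not monotone in the moment generating function. Hence, in either model, a law-invariant coherent upper bound on Value-at-Risk that reduces to nominal problems is never less conservative than the Bernstein approximation.

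Keywords: robust optimization; discrete optimization; coherent risk measure; oracle complexity.

## 1. Introduction

A robust discrete model is most useful when it can be solved by the algorithm already available for its deterministic version. Bertsimas and Sim [1] obtained such a reduction for budgeted uncertainty, and Nikolova [2] obtained approximate reductions for mean–standard deviation objectives. Long and Qi [3] allowed general distributional information on independent costs. They used the Entropic Value-at-Risk (EVaR) of Ahmadi-Javid [4], which is the Bernstein approximation of Nemirovski and Shapiro [5]. EVaR is more conservative than Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR). This raises the question of which other risk measures, particularly less conservative ones, admit a reduction.

Existing results do not answer this question. Buchheim [6] ruled out oracle-polynomial algorithms for general discrete, polytopal and ellipsoidal uncertainty sets, but he does not treat risk measures of independent costs. Li and Yuan [7] used Poisson approximation to obtain additive schemes for expected utilities, but they need more than a nominal solver. Goovaerts et al. [8] and Mu et al. [9] characterized mixtures of entropic risk measures by additivity over independent risks, and Cominetti and Torrico [10] used additivity to single out entropic measures in routing. EVaR is not additive, however, and an algorithm need not rely on additivity.

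In this paper we answer the question, in the model of [3], for all law-invariant coherent risk measures. Only convex combinations of an EVaR and the essential supremum reduce to nominal problems. We assume neither smoothness of the risk measure nor any particular form of the algorithm. For the variant in which the worst case ranges over product distributions only, we prove a necessary condition. It is strong enough to show that the Bernstein approximation cannot be improved within this class of measures.

The proof turns a statement about algorithms into one about analysis. A nominal solver cannot find a solution hidden between two others, so a reducible risk must be concave in the intensity of a compound Poisson cost. An ambiguous cost can cancel a change of that intensity to first order. The remaining second-order term forces the derivative of the risk measure to be a mixture of exponentials. Our hiding construction follows the symmetry arguments of Vondrák [11], and its conversion into NP-hardness by list decoding follows Dobzinski and Vondrák [12].

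Section 2 gives the model and the main results. Section 3 derives the concavity test, and Section 4 identifies the measures that pass it. Section 5 gives examples and the limits of the results. All proofs are in the Appendix.

**Notations:** Boldface letters are vectors, and a tilde marks a random cost. A product of measures on $[0,\infty)$ means their convolution, with unit $1=\delta_0$. We write $\hat P(a)=\int e^{-at}P(dt)$, and $W_1$ for the 1-Wasserstein distance. A polytope of measures is the convex hull of finitely many measures.

## 2. Model

For a nonempty set $\mathcal X\subseteq\{0,1\}^n$, a *nominal problem* is $\min\{\boldsymbol w'\boldsymbol x:\boldsymbol x\in\mathcal X\}$ with $\boldsymbol w\in\mathbb R^n$. As in [3], the costs $\tilde c_i$ are independent and bounded, and the law of $\tilde c_i$ lies in a set $\mathcal P_i$ with $\sup_{\mathbb P\in\mathcal P_i}\mathrm E_{\mathbb P}[\tilde c_i]\ge0$. Let $\mathcal P$ be the resulting set of product distributions.

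Throughout, $\rho$ is a law-invariant coherent risk measure on the bounded random variables of a standard atomless probability space. Coherent means monotone, translation invariant, subadditive and positively homogeneous. The main example is
$$\mathrm{EVaR}_{1-\epsilon}(\tilde z)=\inf_{\alpha>0}\big\{\alpha\ln \mathrm E[e^{\tilde z/\alpha}]-\alpha\ln\epsilon\big\},\qquad \epsilon\in(0,1],$$
where $\epsilon=1$ gives the mean.

**Definition 1.** *The two worst-case risks of a solution are*
$$R^{\rm mix}_\rho(\boldsymbol x)=\sup_{\mathbb P\in \operatorname{conv}\mathcal P}\rho_{\mathbb P}(\tilde{\boldsymbol c}'\boldsymbol x),\qquad R^{\rm prod}_\rho(\boldsymbol x)=\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}(\tilde{\boldsymbol c}'\boldsymbol x).$$

The first version results from replacing the expectation inside a risk measure by a worst-case expectation. For EVaR it equals the objective of [3]; see (13).

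An algorithm knows $\rho$ and the sets $\mathcal P_i$, and its computation is unrestricted. It accesses $\mathcal X$ only through a solver that returns some optimal solution of any nominal problem.

**Definition 2.** *Minimizing a worst-case risk is* hard *if there is $\beta>0$ with the following properties.*

1. *For all large $n$, a randomized algorithm that finds a $(1+\beta)$-approximate solution with probability at least $1/2$ on every instance must solve at least $e^{n/100}$ nominal problems in the worst case.*
2. *Finding such a solution is NP-hard on a family of instances whose nominal problems are solvable in polynomial time.*

**Theorem 1.** *Suppose that*
$$\rho=\lambda\,\mathrm{EVaR}_{1-\epsilon}+(1-\lambda)\operatorname{ess\,sup}\quad\text{for some }\lambda\in[0,1],\ \epsilon\in(0,1].\tag{1}$$
*Then, for every $\beta\in(0,1]$, $R^{\rm mix}_\rho$ can be minimized within a factor $1+\beta$ by solving $O(n^2/\beta)$ nominal problems. For every other law-invariant coherent $\rho$, minimizing $R^{\rm mix}_\rho$ is hard, even when all $\mathcal P_i$ are polytopes of finitely supported laws.*

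The positive part is a simple variant of the scheme in [3]. The converse is the new part.

Call $\rho$ *exponentially monotone* if $\rho(\tilde z_0)\le\rho(\tilde z_1)$ whenever $\mathrm E[e^{a\tilde z_0}]\le \mathrm E[e^{a\tilde z_1}]$ for all $a\ge0$.

**Theorem 2.** *If $\rho$ is not exponentially monotone, then minimizing $R^{\rm prod}_\rho$ and minimizing $R^{\rm mix}_\rho$ are both hard. This holds even when one $\mathcal P_i$ is a polytope of finitely supported laws and all the others are singletons.*

Let $\mathrm{VaR}_{1-\epsilon}(\tilde z)=\inf\{t:\mathrm{Prob}(\tilde z\le t)\ge1-\epsilon\}$. The inequality $\rho\ge\mathrm{VaR}_{1-\epsilon}$ says that $\rho$ safely approximates the chance constraint.

**Corollary 1.** *Let $\epsilon\in(0,1)$ and $\rho\ge\mathrm{VaR}_{1-\epsilon}$. If $\rho(\tilde z)<\mathrm{EVaR}_{1-\epsilon}(\tilde z)$ for even one bounded $\tilde z$, then the conclusion of Theorem 2 holds.*

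**Corollary 2.** *Suppose that $\rho$ is bounded above by a multiple of an $L^q$ norm, with $1\le q<\infty$. Unless $\rho$ is the mean, the conclusion of Theorem 2 holds.*

**Remark 1** Our hard instances have costs with positive means that may take negative values, which the model permits. The costs are bounded uniformly in $n$, and all solutions have the same cardinality. Adding a constant makes the costs nonnegative and leaves a relative gap of order $1/n$. So for nonnegative costs the lower bounds still exclude every scheme whose number of nominal problems is polynomial in $n$ and $1/\beta$.

## 3. A concavity test

For $p\in(0,1]$, let $C_p(\tilde z)=\mathrm{CVaR}_{1-p}(\tilde z)$ be the average of the upper $p$-tail, and let $C_0=\operatorname{ess\,sup}$. By Kusuoka's theorem [13, 14], there is a set $\mathcal M$ of probability measures on $[0,1]$ with
$$\rho(\tilde z)=\sup_{m\in\mathcal M}\int C_p(\tilde z)\,m(dp).$$
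Since $C_p(\tilde z)$ is continuous in $p$, we may take $\mathcal M$ weakly compact. For an integrable $\tilde z$ and a real $\tau\ge\operatorname{ess\,sup}\tilde z$, define
$$\rho(\tilde z;\tau)=\max_{m\in\mathcal M}\Big\{m(\{0\})\,\tau+\int_{(0,1]}C_p(\tilde z)\,m(dp)\Big\}.\tag{2}$$
The maximum is attained by upper semicontinuity. This is the risk of $\tilde z$ after the value $\tau$ is added with vanishing probability.

**Proposition 1.** *The function $\rho(\tilde z;\tau)$ is jointly continuous in $\tau$ and in the law of $\tilde z$ under $W_1$. In particular, it does not depend on the choice of $\mathcal M$.*

We measure a cost downward from its largest value. If $T\ge0$ has law $P$ and $\tau\ge0$, we write $r(P;\tau)=\rho(-T;\tau)$ and $r(P)=r(P;0)$. We also put $C_p(P)=C_p(-T)$ for $p>0$, and $C_0(P)=0$. We call $m$ *optimal at $P$* if it attains $r(P)$. For a finite measure $\nu$ on $(0,\infty)$ of mass $|\nu|$, let $\Pi(\nu)=e^{\nu-|\nu|\delta_0}$ be the compound Poisson law.

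**Definition 3.** *A* test *consists of*

- *a polytope $\mathcal Q$ of laws on $[0,\infty)$, each with finite mean and with $0$ in its support;*
- *polytopes $\mathcal N_0,\mathcal N_1$ of finite measures on $(0,\infty)$ with finite first moments;*
- *numbers $\tau_0,\tau_1\ge0$.*

*Put $\mathcal N_\theta=(1-\theta)\mathcal N_0+\theta\mathcal N_1$, $\tau_\theta=(1-\theta)\tau_0+\theta\tau_1$, and*
$$H(\theta)=\sup\big\{r(P;\tau_\theta):P\in\operatorname{conv}\{Q\,\Pi(\nu):Q\in\mathcal Q,\ \nu\in\mathcal N_\theta\}\big\}.$$
*The measure $\rho$* passes *the test if $2H(1/2)\ge H(1/4)+H(3/4)$. The test is* simple *if $\mathcal N_0$ and $\mathcal N_1$ are singletons.*

**Proposition 2.** *If $\rho$ fails a test, then minimizing $R^{\rm mix}_\rho$ is hard, with all $\mathcal P_i$ polytopes of finitely supported laws. If it fails a simple test, then the conclusion of Theorem 2 holds.*

## 4. Risk measures that pass the tests

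In this section $\rho\ne\operatorname{ess\,sup}$, so that $m((0,1])>0$ for every $m\in\mathcal M$.

We first smooth the distributions. Fix $b>0$ and use the following objects.

- $\mathcal D_b$ is the set of laws on $[0,\infty)$ whose density lies between two positive multiples of $e^{-bt}$. For a signed measure $Q$ with density $q$, put $\|Q\|=\operatorname{ess\,sup}_t e^{bt}|q(t)|$.
- $E_b$ is the exponential law of rate $b$. We put $\nu_0(ds)=e^{-2bs}ds$ and $G=E_b\Pi(\nu_0)$. The mean of $G$ tends to zero as $b\to\infty$.
- $\mathcal C_b=\{P\,\Pi(\nu_0):P\in\mathcal D_b\}$, which is a convex subset of $\mathcal D_b$.
- $\mathcal K$ is the convex set of compactly supported laws on $[0,\infty)$ with an atom at $0$. If $Y\in\mathcal K$, then $YE_b\in\mathcal D_b$ and $YG\in\mathcal C_b$.
- $\mathcal A$ is the space of compactly supported finite signed measures on $[0,\infty)$ with total mass zero. Its subspace $\mathcal A^\circ$ consists of the measures $A=\xi-\xi([0,\infty))\delta_0$ in which $\xi$ has a bounded density.

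For such $A$ and small $|\sigma|$, we have $\Pi(\nu_0)e^{\sigma A}=\Pi(\nu_0+\sigma\xi)$. Moreover, $\|ZQ\|\le\|Q\|\int e^{bs}|Z|(ds)$, so power series in $A$ may be expanded in this norm.

Given $m\in\mathcal M$ and $P\in\mathcal D_b$ with distribution function $F$, define
$$\gamma(t)=\int_{(F(t),1]}\frac{m(dp)}p,\qquad u(Q)=\int_0^\infty\gamma(t)\,Q([0,t])\,dt.$$

**Proposition 3.** *The function $r$ is locally Lipschitz on $\mathcal D_b$, and $u$ is a bounded linear functional on measures of total mass zero. For such a measure $Q$ with $\|Q\|$ small,*
$$\int C_p(P+Q)\,dm=\int C_p(P)\,dm+u(Q)+O(\|Q\|^2).$$
*In particular, if $m$ is optimal at $P$, then for a constant $K$ depending only on $P$,*
$$r(P+Q)\ge r(P)+u(Q)-K\|Q\|^2.\tag{3}$$

We use $u$ mainly in the directions $AP$. Put $g(s)=\int\gamma(t+s)P(dt)$. This function is nonincreasing, and $g(0+)=g(0)=m((0,1])$. By Fubini's theorem,
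$$f(A):=u(AP)=\int v\,dA\quad(A\in\mathcal A),\qquad\text{where } v(s)=-\int_0^s g(t)\,dt.\tag{4}$$
Since $v\not\equiv0$, there is $A_0\in\mathcal A^\circ$ with $f(A_0)=1$.

A coherent risk measure need not be quasi-concave under mixing of laws. The tests force it to be so on $\mathcal C_b$.

**Proposition 4.** *Suppose that $\rho$ passes all simple tests. Then $r$ is quasi-concave on $\mathcal C_b$. Moreover, if $P,P'\in\mathcal C_b$, $m$ is optimal at $P$, and $u(P'-P)\le0$, then $r(P')\le r(P)$.*

The next proposition is the central step. It shows that the derivative of $\rho$ is a mixture of derivatives of entropic risk measures. Quotients at $a=0$ are understood as limits.

**Proposition 5.** *Suppose that $\rho$ passes all simple tests. Let $Y\in\mathcal K$, and let $m$ be optimal at $P=YG$. There is a measure $\mu$ on $[0,\infty)$, of total mass $m((0,1])$, such that*
$$u(QG)=\int\frac{\hat Q(a)}{a\,\hat Y(a)}\,\mu(da)\qquad\text{for all }Q\in\mathcal A.\tag{5}$$

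This yields Theorem 2. The remaining tests collapse the mixture to a single point, which leads to Theorem 1.

**Proposition 6.** *Suppose that $\rho$ passes all tests. Then $\mathcal M$ can be chosen so that $m((0,1])$ has the same value $\lambda$ for all $m\in\mathcal M$. With this choice, every measure $\mu$ in Proposition 5 has the form $\lambda\delta_a$, where $a\ge0$ may depend on $P$.*

## 5. Examples and scope

Table 1 lists some consequences for $\epsilon\in(0,1)$. The last row follows from Corollary 2.

| Risk measure | $R^{\rm mix}$ | $R^{\rm prod}$, convex $\mathcal P_i$ |
|---|---|---|
| $\mathrm{EVaR}_{1-\epsilon}$ | $O(n^2/\beta)$ | $O(n^2/\beta)$ |
| $(\mathrm E+\mathrm{EVaR}_{1-\epsilon})/2$ | hard | $O(n^2/\beta)$ |
| $\mathrm{CVaR}_{1-\epsilon}$, mean–semideviation, mean–Gini | hard | hard |

Table 1: Number of nominal problems needed for a $(1+\beta)$-approximation.

The measure in the second row is not of the form (1), as its values on Bernoulli variables show. For the two upper bounds in the last column, the expression minimized over $\alpha$ is a sum of concave functions of the marginals. The minimax argument for (13) and the algorithm following it therefore apply. Thus Theorem 1 does not carry over unchanged to $R^{\rm prod}$. We do not claim that exponential monotonicity is sufficient in that model.

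The lower bounds use at least one ambiguous cost, so they do not classify risk measures under fully known distributions. They also concern general feasible sets, and leave room for algorithms that exploit the structure of a particular problem such as shortest path.

## Reference

[1] D. Bertsimas, M. Sim, Robust discrete optimization and network flows, Mathematical Programming 98 (2003) 49–71.

[2] E. Nikolova, Approximation algorithms for reliable stochastic combinatorial optimization, APPROX (2010) 338–351.

[3] D. Z. Long, J. Qi, Distributionally robust discrete optimization with Entropic Value-at-Risk, Operations Research Letters 42 (2014) 532–538.

[4] A. Ahmadi-Javid, Entropic Value-at-Risk: A new coherent risk measure, Journal of Optimization Theory and Applications 155 (2012) 1105–1123.

[5] A. Nemirovski, A. Shapiro, Convex approximations of chance constrained programs, SIAM Journal on Optimization 17 (2006) 969–996.

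[6] C. Buchheim, A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization, Discrete Applied Mathematics 285 (2020) 591–593.

[7] J. Li, W. Yuan, Stochastic combinatorial optimization via Poisson approximation, STOC (2013).

[8] M. Goovaerts, R. Kaas, R. Laeven, Q. Tang, A comonotonic image of independence for additive risk measures, Insurance: Mathematics and Economics 35 (2004) 581–594.

[9] X. Mu, L. Pomatto, P. Strack, O. Tamuz, Monotone additive statistics, Econometrica 92 (2024) 995–1031.

[10] R. Cominetti, A. Torrico, Additive consistency of risk measures and its application to risk-averse routing in networks, Mathematics of Operations Research 41 (2016) 1510–1521.

[11] J. Vondrák, Symmetry and approximability of submodular maximization problems, SIAM Journal on Computing 42 (2013) 265–304.

[12] S. Dobzinski, J. Vondrák, From query complexity to computational complexity, STOC (2012).

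[13] S. Kusuoka, On law invariant coherent risk measures, Advances in Mathematical Economics 3 (2001) 83–95.

[14] E. Jouini, W. Schachermayer, N. Touzi, Law invariant risk measures have the Fatou property, Advances in Mathematical Economics 9 (2006) 49–71.

[15] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[16] M. Sudan, L. Trevisan, S. Vadhan, Pseudorandom generators without the XOR lemma, Journal of Computer and System Sciences 62 (2001) 236–266.

[17] C. Berg, J. P. R. Christensen, P. Ressel, Harmonic Analysis on Semigroups, Springer, 1984.

[18] K. Fan, Minimax theorems, Proceedings of the National Academy of Sciences 39 (1953) 42–47.

## Appendix

### Proof of Proposition 1

Let $\tilde z_k\to\tilde z$ in $W_1$ and $\tau_k\to\tau$. We have $|C_p(\tilde z_k)-C_p(\tilde z)|\le W_1(\tilde z_k,\tilde z)/p$, and $C_p(\tilde z_k)$ lies between $\mathrm E[\tilde z_k]$ and $\tau_k$. Bounded convergence for each fixed $m$ gives $\liminf\rho(\tilde z_k;\tau_k)\ge\rho(\tilde z;\tau)$.

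For the reverse inequality, pass to a subsequence that attains the upper limit and whose maximizers converge weakly to some $m$. Let $\phi_\delta(p)$ equal $\tau$ on $[0,\delta]$ and $C_p(\tilde z)$ on $(\delta,1]$. This function is upper semicontinuous, and the $k$th integrand in (2) is at most $\phi_\delta+o(1)$, uniformly in $p$. The upper limit is therefore at most $\int\phi_\delta\,dm$. Now let $\delta\downarrow0$.

Finally, every pair $(\tilde z,\tau)$ is a limit of bounded variables with essential supremum $\tau$, and on these (2) equals $\rho$. □

### Proof of Proposition 2

*The costs.* The laws in a test form a relatively compact set in $W_1$. By Proposition 1, a failed test still fails after a sufficiently fine rounding of its data. We may therefore assume that the $\tau_j$ are rational, that all vertices are finitely supported and rational, and that the laws in $\mathcal Q$ have an atom at $0$.

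Choose rational $d_0,d_1$ so that, with $d_\theta=(1-\theta)d_0+\theta d_1$,
$$H(1/2)+d_{1/2}<\min\{H(1/4)+d_{1/4},\ H(3/4)+d_{3/4}\}.\tag{6}$$
This is possible because the test fails. Adding a common constant to $d_0$ and $d_1$ preserves (6).

Let $N$ be a large multiple of 4. There is one special item of cost $d_0-T_0$, where the law of $T_0$ lies in $\mathcal Q$. For $i\le N$ and $j\in\{0,1\}$, there is an item $(i,j)$ of cost
$$(d_j+\tau_jB_{ij})/N-T_{ij}.$$
Here $B_{ij}$ is Bernoulli with mean $1/N$, and $T_{ij}$ has law $(1-|\nu|/N)\delta_0+\nu/N$ for some $\nu\in\mathcal N_j$. All these variables are independent. Take $d_0,d_1$ large enough that all means, and the limits below, are positive. Other values of $n$ are handled by adding items that no solution uses.

A string $y\in\{0,1\}^N$ represents the solution consisting of the special item and the items $(i,y_i)$. Let $\theta=|y|/N$. After subtracting $d_0+d_\theta$, its cost has essential supremum $\tau_\theta$ under every admissible law, and the Bernoulli terms have total mean $O(1/N)$.

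The law $(1-|\nu|/N)\delta_0+\nu/N$ is within $O(N^{-2})$ of $\Pi(\nu/N)$ in $W_1$. The averages of the $N$ chosen measures $\nu$ range over exactly $\mathcal N_\theta$. Since $W_1$ is subadditive under convolution and convex under mixing, Proposition 1 gives
$$R^{\rm mix}_\rho(y)\to d_0+d_\theta+H(\theta)\qquad(N\to\infty).$$

Call $y$ *middle* if $|y|=N/2$, and *outer* if $|y|\in\{N/4,3N/4\}$. By (6), there is $\beta>0$ such that, for large $N$, every outer solution has more than $1+\beta$ times the risk of a middle one. For a simple test, only the special item is ambiguous and $\mathcal P$ is convex. The two risks then coincide.

*Hiding a middle solution.* A nominal objective has the form $\text{const}+\sum_i\Delta_iy_i$. Let $J_k$ index the $k$ smallest $\Delta_i$. Suppose that a middle string satisfies
$$\sum_{i\in J_k}y_i\le k/2+N/8\quad\text{for all }k.\tag{7}$$
Its prefix sums are then at most $\min\{k,\ k/2+N/8,\ N/2\}$. These are the prefix sums of the average of the indicators of $J_{N/4}$ and $J_{3N/4}$, and the totals agree. Summation by parts shows that one of these two outer strings is at least as cheap as $y$.

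Let $\mathcal X$ consist of all outer strings and one uniformly random middle string. The solver breaks ties in favor of outer strings by a fixed rule. By Hoeffding's inequality for sampling without replacement [15], (7) fails for a fixed objective with probability at most $Ne^{-N/32}$.

Fix the random bits of an algorithm that makes at most $k$ calls, and consider its run on the outer strings alone. The run on $\mathcal X$ differs from it with probability at most $kNe^{-N/32}$. Its success probability is thus at most $kNe^{-N/32}+\binom N{N/2}^{-1}$. As $n=2N+O(1)$, part 1 of Definition 2 follows.

*NP-hardness.* There are binary codes of polynomial length that can be encoded, and list decoded from a fraction $1/4$ of errors, in polynomial time [16]. Replace each codeword $w$ by $(w,w,\bar w,\bar w)$, where the bar denotes complementation. This preserves both properties and makes every codeword a middle string.

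Given a Boolean formula, let $\mathcal X$ consist of all outer strings and the codewords of its satisfying assignments. A middle string that violates (7) is at Hamming distance less than $N/4$ from the indicator of some $J_k$. A nominal problem can therefore be solved by list decoding these $N$ indicators, checking the resulting assignments, and comparing with the two best outer strings. A $(1+\beta)$-approximate solution is a middle string exactly when the formula is satisfiable. □

### Proof of Proposition 3

For $p>0$,
$$C_p(P)=-\int_0^\infty\big(1-F(t)/p\big)^+dt.\tag{8}$$
The right side is concave in $F$. The function $(1-x/p)^+$ is 1-Lipschitz in $\ln x$. So, for positive functions $F_1,F_2$ for which (8) is finite,
$$|C_p(F_1)-C_p(F_2)|\le\int_0^\infty|\ln F_1-\ln F_2|\,dt.\tag{9}$$

Write $F_Q(t)=Q([0,t])$. As $Q$ has total mass zero,
$$|F_Q(t)|\le\|Q\|\min\{t,e^{-bt}/b\}\le\eta\min\{F(t),F'(t)\},\qquad\eta=O(\|Q\|).$$
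The function $F$ is bounded below by a positive multiple of $\min\{t,1\}$. Hence (9) gives the Lipschitz property, and $\gamma\le1/F$ shows that $u$ is bounded.

Let $\eta\le1/2$. The integrand of $C_p(P+Q)-C_p(P)$ equals $F_Q\mathbf 1\{F<p\}/p$, except where $p$ lies between $F$ and $F+F_Q$. At such points $|F-p|\le2\eta p$, and the discrepancy is at most $|F_Q|/p\le\eta F'/p$. Its integral is therefore at most $4\eta^2$. Integrating over $m$ completes the proof. □

### Proof of Proposition 4

We first record the form in which the simple tests are used. Let $\mathcal S=\mathcal Q\,\Pi(\nu)$, with $\mathcal Q$ and $\nu$ as in Definition 3. Suppose that $\nu$ has a density bounded away from zero on bounded intervals. For $A\in\mathcal A^\circ$, the test with intensities $\nu\pm2\sigma\xi$ and $\tau_0=\tau_1=0$ shows that, for small $\sigma$,
$$h(\sigma)+h(-\sigma)\le2h(0),\qquad\text{where }h(\sigma)=\max_{P\in\mathcal S}r(Pe^{\sigma A}).\tag{10}$$

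Suppose that $r$ is not quasi-concave along some segment in $\mathcal C_b$. It is Lipschitz along the segment, so for almost every level $c$ it has a nonzero derivative at every point of that level. Choose such a level above the dip and below both end values, and shorten and reparametrize the segment. We obtain $P_\theta=(1-\theta)P_0+\theta P_1\in\mathcal C_b$ for $\theta\in I=[-\delta,1+\delta]$, such that $\varphi(\theta)=r(P_\theta)$ satisfies
$$\varphi(0)=\varphi(1)=c,\qquad\varphi<c\text{ on }(0,1),\qquad\varphi'(0)\ne0,\qquad\varphi'(1)\ne0.$$
Here $c<0$ because $\rho\ne\operatorname{ess\,sup}$.

Fix $A_1,A_2\in\mathcal A^\circ$, with corresponding measures $\xi_1,\xi_2$. For small $\zeta\in\mathbb R^2$, put
$$P^\zeta_0=P_0e^{\zeta_1A_1+\zeta_2A_2},\qquad\Phi(\zeta)=r(P_0^\zeta),\qquad\omega=\Phi(\zeta)/c.$$
Let $P_1^\zeta$ be the law of $\omega T$, where $T\sim P_1$. By homogeneity, $r(P_1^\zeta)=r(P_0^\zeta)$.

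*Step 1: for small $\zeta$, the maximum of $r$ on $[P_0^\zeta,P_1^\zeta]$ is attained at the ends.* Otherwise there are $\zeta_k\to0$ and interior maximizers $\theta_k$, with optimal measures $m_k$. Pass to a subsequence with $\theta_k\to\bar\theta$ and $m_k\to m$.

For $\theta\in I$, let $F^k_\theta$ be the affine combination of the two perturbed distribution functions. It differs from that of $P_\theta$ by at most $o(1)\min\{t,e^{-bt/2}\}$. Define $\psi_k(\theta)=\int C_p(F_\theta^k)\,dm_k$ by (8), with $C_0=0$. By (9), $\psi_k$ converges uniformly on $I$ to $\psi(\theta)=\int C_p(P_\theta)\,dm$.

Each $\psi_k$ is concave. On $[0,1]$ it is at most $r$ of the corresponding mixture, with equality at $\theta_k$. Hence $\theta_k$ maximizes $\psi_k$ on $[0,1]$, and by concavity on all of $I$. Therefore $\bar\theta$ maximizes $\psi$ on $I$, and $\psi(\bar\theta)\ge c$.

As $\psi\le\varphi$, we get $\bar\theta\in\{0,1\}$ and $\psi(\bar\theta)=\varphi(\bar\theta)$. By Proposition 3, $\psi$ is differentiable. Thus $\varphi'(\bar\theta)=\psi'(\bar\theta)=0$, a contradiction.

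*Step 2: the two ends have the same derivative.* Fix optimal measures at $P_0$ and $P_1$, and let $v_0,v_1$ be the corresponding functions in (4). The measure chosen for $P_1$ is also optimal at $P_1^\zeta\in\mathcal D_{b/\omega}$, where its function is $\omega v_1(s/\omega)$. Let $f_1$ be the associated functional, and let $f_0$ come from any optimal measure at $P_0^\zeta$.

Both perturbed laws have the factor $\Pi(\tfrac12e^{-4bs}ds)$, so (10) applies to the segment joining them, with $A=A_j$. By Step 1 and (3),
$$h(\sigma)\ge h(0)+\sigma f_i(A_j)-O(\sigma^2)\qquad(i=0,1).$$
With (10), this forces $f_0(A_j)=f_1(A_j)$ and $h(\sigma)\le h(0)+\sigma f_1(A_j)+O(\sigma^2)$. The same lower and upper bounds then hold for $r(P_0^\zeta e^{\sigma A_j})$. Consequently,
$$\partial_j\Phi(\zeta)=\int\omega\,v_1(s/\omega)\,\xi_j(ds),\qquad\omega=\Phi(\zeta)/c.$$
Taking $\zeta=0$ and varying $\xi_j$ also gives $v_0=v_1=:v$.

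*Step 3: the common function is linear.* The last integral is continuously differentiable in $\omega$, so $\Phi$ is $C^2$. Equality of its mixed partial derivatives at $0$ reads
$$\int(v-sv')\,d\xi_1\int v\,d\xi_2=\int(v-sv')\,d\xi_2\int v\,d\xi_1.$$
Since $\xi_1,\xi_2$ are arbitrary, $v-sv'=\kappa v$ almost everywhere, for some constant $\kappa$. Hence $v$ is a multiple of $s^{1-\kappa}$. But $v(s)/s\to-g(0)\in[-1,0)$ as $s\downarrow0$, so $\kappa=0$ and $g$ is constant.

At either end, $\gamma$ is nonincreasing and the law has a positive density. A constant $g$ therefore forces a constant $\gamma$. Both optimal measures thus equal $m=(1-g(0))\delta_0+g(0)\delta_1$. For this measure, $\int C_p(P_\theta)\,dm$ is affine in $\theta$ and equals $c$ at both ends. So $\varphi\ge c$ on $[0,1]$, a contradiction. This proves quasi-concavity.

For the last assertion, suppose that $u(P'-P)\le0$ and $r(P')>r(P)$. Subtracting a small multiple of $A_0P$ from $P'$, we may assume that $u(P'-P)<0$. By (3), the law $P''=P-\sigma(P'-P)\in\mathcal C_b$ has $r(P'')>r(P)$ for small $\sigma>0$. Since $P$ lies between $P'$ and $P''$, this contradicts quasi-concavity. □

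### Proof of Proposition 5

Write $\ell(Q)=u(QG)$, so that $f(A)=\ell(AY)$. As in (4),
$$\ell(Q)=\int v_G\,dQ,\qquad v_G(s)=-\int_0^sg_G(t)\,dt,\qquad g_G(s)=\int\gamma(t+s)\,G(dt).$$
Since $g_G\le g/Y(\{0\})$, the function $v_G$ is continuous. Put $W=A_0Y$, so that $\ell(W)=1$.

*Step 1: a second-order inequality.* We show that, for $A,Q\in\mathcal A$ with $f(A)=\ell(Q)=0$ and for all real $\omega$,
$$\omega\,\ell(AQ)\le\tfrac12f(A^2)+K\omega^2\|QG\|^2.\tag{11}$$
The constant $K$ is that of (3); in particular, it does not depend on $A$.

First let $A\in\mathcal A^\circ$, and define
$$Y_\sigma=(Y+\sigma\omega Q+k\sigma^2W)\,(1-\sigma A+\sigma^2A^2/2).$$
The differences $Y_\sigma-Y$ lie in a fixed finite-dimensional subspace $V$ of $\mathcal A$. For $\sigma\neq0$, the expression $\ell(Y_\sigma-Y)$ is affine in $k$, and
$$\ell(Y_\sigma-Y)/\sigma^2=k(1+O(\sigma))-\omega\ell(AQ)+\tfrac12f(A^2)+O(\sigma).$$
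Choose $k=k(\sigma)$ to make it zero. Then $k(\sigma)\to k_0=\omega\ell(AQ)-\frac12f(A^2)$ as $\sigma\to0$.

Let $\Omega$ be a small polytope that is a neighborhood of $0$ in $V\cap\ker\ell$. Apply (10) to $\mathcal S=\{(Y+Z)G:Z\in\Omega\}\subset\mathcal C_b$. By Proposition 4, $h(0)=r(P)$. For small $\sigma$ of either sign, $Y_\sigma G\in\mathcal S$ and
$$Y_\sigma Ge^{\sigma A}=P+\sigma\omega QG+k(\sigma)\sigma^2WG+O(|\sigma|^3).$$
Hence (3) gives
$$h(\sigma)\ge r(P)+\sigma^2\big(k_0-K\omega^2\|QG\|^2\big)+o(\sigma^2).$$
Now (10) yields (11).

For a general $A\in\mathcal A\cap\ker f$, convolve $A$ with the uniform law on $[0,\delta]$ and subtract a multiple of $A_0$ to stay in $\ker f$. The result lies in $\mathcal A^\circ$, and the multiple tends to zero with $\delta$. Since $v$ and $v_G$ are continuous, (11) passes to the limit.

*Step 2: $f(A^2)\ge0$ for all $A\in\mathcal A$.* For $A\in\ker f$, this is (11) with $\omega=0$. For general $A$ and $M>0$, put $B=1-\delta_M$ and $e_M=f(B)=-v(M)>0$. Because $g$ is nonincreasing and nonnegative,
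$$e_M\ge Mg(M),\qquad f(A\delta_M)=O(g(M)),\qquad f(B^2)=v(2M)-2v(M)\le e_M.$$
With $k=f(A)/e_M$, the measure $A-kB$ lies in $\ker f$. Therefore
$$0\le f\big((A-kB)^2\big)\le f(A^2)-f(A)^2/e_M+O(1/M).$$
Letting $M\to\infty$ proves the claim.

Thus $\sum_{i,j}c_ic_j\,v(s_i+s_j)\ge0$ whenever $\sum_ic_i=0$ and $s_i\ge0$. In other words, $-v$ is negative definite on the additive semigroup $[0,\infty)$. A continuous, nonnegative, negative definite function on this semigroup that vanishes at $0$ has the form $\int a^{-1}(1-e^{-as})\,\mu(da)$ for a measure $\mu$ on $[0,\infty)$ [17, Section 4.4]. The total mass of $\mu$ is $g(0+)=m((0,1])$. We conclude that
$$f(A)=\int\frac{\hat A(a)}a\,\mu(da)\qquad(A\in\mathcal A).\tag{12}$$

*Step 3: directions that are not multiples of $Y$.* By (12), formula (5) holds for $Q=W$. By linearity, it remains to treat $Q\in\ker\ell$.

Put $B_k=(1-Y)^k$. Then $Q=B_kQ+YQ\sum_{j<k}(1-Y)^j$, so
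$$\ell(Q)=\ell(B_kQ)+\int\frac{\hat Q(a)\,(1-\hat B_k(a))}{a\,\hat Y(a)}\,\mu(da).$$
We have $0\le1-\hat Y(a)\le1-Y(\{0\})<1$, and both $(1-\hat Y(a))/a$ and $\hat Q(a)/a$ are bounded. Hence the integral converges to the right side of (5).

By the same bounds and (12), $f(B_k)\to0$, and $B_k'=B_k-f(B_k)A_0\in\ker f$ satisfies $f((B_k')^2)\to0$. Optimizing over $\omega$ in (11) gives
$$\ell(B_k'Q)^2\le2K\|QG\|^2f\big((B_k')^2\big)\to0.$$
Therefore $\ell(B_kQ)\to0$, which proves (5). □

### Proof of Proposition 6

We use twice the following standard fact. A continuous function on an interval is concave if it satisfies the midpoint concavity inequality at each interior point for all sufficiently small steps.

Fix a bounded law $P$ with $0$ in its support. The tests with $\mathcal Q=\{P\}$ and $\mathcal N_0=\mathcal N_1=\{0\}$ show that $r(P;\tau)$ is concave in $\tau\ge0$. By (2), it is also convex, so it is affine. Letting $\tau\to\infty$ identifies its slope as $1-\lambda:=\max_{m\in\mathcal M}m(\{0\})$.

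A measure that attains $r(P;1)$ must have this slope, and it is then optimal at $\tau=0$ too. So $\rho$ is also represented by the compact set $\{m\in\mathcal M:m(\{0\})=1-\lambda\}$. We use this set from now on.

Let $P=YG$, let $m$ be optimal at $P$, and let $A\in\mathcal A^\circ\cap\ker f$. For small $t\ge0$, define
$$h(t)=\sup\big\{r(P'):P'\in\operatorname{conv}\{Pe^{\sigma A}:|\sigma|\le t\}\big\}.$$
This function is continuous. It is concave by the tests with $\mathcal Q=\{YE_b\}$, $\mathcal N_j=\{\nu_0+\sigma\xi:|\sigma|\le t_j\}$ and $\tau_0=\tau_1=0$.

Each $P'$ above equals $P+\bar\sigma AP+O(t^2)$ with $|\bar\sigma|\le t$. Proposition 4 gives $r(P+\bar\sigma AP)\le r(P)$, so $0\le h(t)-h(0)\le O(t^2)$. A concave function with these bounds is constant. Applying (3) to
$$\tfrac12(Pe^{tA}+Pe^{-tA})=P+\tfrac12t^2A^2P+O(t^4)$$
now gives $f(A^2)\le0$.

By (12), $\hat A(a)=0$ at every point $a>0$ in the support of $\mu$. If there is no such point, then $\mu=\lambda\delta_0$. If there is one, then the functional $A\mapsto\hat A(a)$ vanishes on $\mathcal A^\circ\cap\ker f$, so it is proportional to $f$ on $\mathcal A^\circ$. Hence $v$ is proportional to $1-e^{-as}$, and $\mu=\lambda\delta_a$ by uniqueness of the Laplace transform. □

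### Proof of Theorem 1

*The algorithm.* Let $\rho$ have the form (1), and put $L=-\ln\epsilon$. Define
$$w_i(\alpha)=(1-\lambda)\sup_{\mathbb P\in\mathcal P_i}\operatorname{ess\,sup}_{\mathbb P}\tilde c_i+\lambda\alpha\ln\sup_{\mathbb P\in\mathcal P_i}\mathrm E_{\mathbb P}[e^{\tilde c_i/\alpha}].$$
These functions are nonnegative and nonincreasing. We claim that
$$R_\rho^{\rm mix}(\boldsymbol x)=\inf_{\alpha>0}\{\boldsymbol w(\alpha)'\boldsymbol x+\lambda L\alpha\}.\tag{13}$$

The expression defining EVaR is concave in the law and convex in $\alpha$. As the costs are bounded, $\alpha$ can be confined to a compact subinterval of $(0,\infty)$ with uniformly small error. The minimax theorem [18] thus exchanges $\inf_\alpha$ with the supremum over $\operatorname{conv}\mathcal P$. The worst-case expectation then factors by independence, as in [3]. Finally, the suprema of the two terms of (1) can be approached together, by giving a small mixture weight to a law whose essential supremum is nearly maximal. This proves (13).

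If $\lambda L=0$, then (13) is linear in $\boldsymbol x$ and one nominal problem suffices. Otherwise, let $r_i$ be the risk of item $i$ alone. From (13),
$$\max_ir_ix_i\le R^{\rm mix}_\rho(\boldsymbol x)\le\sum_ir_ix_i.$$
One nominal problem with costs $r_i$ finds a solution of risk zero if there is one. If there is none, the optimum lies in $[r_j,nr_j]$ for some $j$ with $r_j>0$.

For an optimal solution, choose $\alpha$ within $\beta r_j/2$ of the infimum in (13). Round it up to a multiple of $\beta r_j/(2\lambda L)$. This adds at most $\beta r_j/2$, and the multiplier is at most $2n/\beta+2$. It therefore suffices to solve the nominal problems with costs $\boldsymbol w(\alpha)$ for these $O(n^2/\beta)$ values of $\alpha$, over all $j$, and to return the best solution.

*The converse.* By Proposition 2, it suffices to show that a measure $\rho\ne\operatorname{ess\,sup}$ that passes all tests has the form (1). Choose $\mathcal M$ and $\lambda>0$ as in Proposition 6. Let $P=YG$ with $Y\in\mathcal K$, and let $\mu=\lambda\delta_a$ correspond to an optimal $m$.

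Formula (5) with $Q=\delta_s-1$ gives $g_G(s)=\lambda e^{-as}/\hat Y(a)$. Thus $d(t)=\gamma(t)-\lambda e^{-at}/\hat P(a)$ satisfies
$$\int d(s+t)\,G(dt)=0\qquad(s>0).$$
The function $d$ is bounded on each $[s,\infty)$, and $\Pi(\nu_0)$ has the convolution inverse $e^{|\nu_0|\delta_0-\nu_0}$. So the same identity holds with $E_b$ in place of $G$. Differentiating it shows that $d=0$ almost everywhere.

Put $\Psi=\ln\hat P$, and let $T\sim P$. Since $C_p(P)=-\mathrm E[T\mathbf 1\{F(T)<p\}]/p$, we obtain
$$r(P)=-\mathrm E[T\gamma(T)]=\lambda\Psi'(a).\tag{14}$$

Suppose that $a=0$ for some $P$. Then $r(P)=\lambda C_1(P)$. Since $C_p(P)>C_1(P)$ for $p<1$, the only element of $\mathcal M$ is $(1-\lambda)\delta_0+\lambda\delta_1$. This is (1) with $\epsilon=1$.

Assume now that $a>0$ for all $P$. Put
$$L=a\Psi'(a)-\Psi(a)\ge0,\qquad V_L(P)=\inf_{a'>0}\frac{\Psi(a')+L}{a'}.$$
Thus $V_L(P)$ is the EVaR of $-T$ with $\epsilon=e^{-L}$. By convexity of $\Psi$, the infimum is attained at $a$, and (14) becomes $r(P)=\lambda V_L(P)$.

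We show that $L$ does not depend on $Y$. Consider a segment $Y_\theta=Y_0+\theta Q$ in $\mathcal K$, and let $\varphi(\theta)=r(Y_\theta G)$. Equation (14) reads $\varphi(\theta)=\lambda\Psi_\theta'(a)$. Since $\Psi_\theta''>0$, it determines $a(\theta)$ as a locally Lipschitz function. Hence $L(\theta)=a\varphi/\lambda-\Psi_\theta(a)$ is locally Lipschitz as well.

Wherever $\varphi$ is differentiable, (3) and (5) give $\varphi'=\lambda\hat Q(a)/(a\hat Y_\theta(a))$. So, almost everywhere,
$$L'=a'\big(\varphi/\lambda-\Psi_\theta'(a)\big)+a\varphi'/\lambda-\hat Q(a)/\hat Y_\theta(a)=0.$$
Therefore $r(YG)=\lambda V_{L_b}(YG)$ for all $Y\in\mathcal K$, with a constant $L_b$.

Let $b\to\infty$ along a sequence with $L_b\to L\in[0,\infty]$. By Jensen's inequality, $|V_{L_b}(YG)-V_{L_b}(Y)|$ is at most the mean of $G$. Also, $V_L(Y)$ is continuous in $L\in[0,\infty]$, where $V_\infty$ is the essential supremum. Proposition 1 now gives $r(Y)=\lambda V_L(Y)$ on $\mathcal K$.

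By translation invariance, $\rho=\lambda V_L+(1-\lambda)\operatorname{ess\,sup}$ on variables with an atom at their maximum. These are uniformly dense among bounded variables, so the identity holds everywhere. As $\rho\ne\operatorname{ess\,sup}$, $L$ is finite, and (1) follows. □

### Proof of Theorem 2

By Proposition 2, it suffices to show that a measure passing all simple tests is exponentially monotone. The essential supremum is exponentially monotone, so assume that $\rho\ne\operatorname{ess\,sup}$.

Let $\mathrm E[e^{a\tilde z_0}]\le\mathrm E[e^{a\tilde z_1}]$ for all $a\ge0$. After a translation, $\operatorname{ess\,sup}\tilde z_1=0$. Letting $a\to\infty$ shows that $\tilde z_0\le0$. Let $Y_j\in\mathcal K$ be the mixture of the law of $-\tilde z_j$, with weight $1-\eta$, and $\delta_0$, with weight $\eta$. Then $Q=Y_1-Y_0$ satisfies $\hat Q\ge0$.

The function $\theta\mapsto r((Y_0+\theta Q)G)$ is Lipschitz. By (3) and (5), its derivative is nonnegative wherever it exists. Hence $r(Y_0G)\le r(Y_1G)$. Let $b\to\infty$ and then $\eta\to0$. Proposition 1 gives $\rho(\tilde z_0)\le\rho(\tilde z_0;0)\le\rho(\tilde z_1)$. □

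### Proof of Corollary 1

We show that an exponentially monotone $\rho\ge\mathrm{VaR}_{1-\epsilon}$ satisfies $\rho\ge\mathrm{EVaR}_{1-\epsilon}$. By translation invariance, it suffices to prove that $\rho(\tilde z)\ge0$ whenever $\tau=\mathrm{EVaR}_{1-\epsilon}(\tilde z)>0$.

The function $M(a)=\mathrm E[e^{a\tilde z}]$ satisfies $M(0)=1$ and $M(a)\ge\epsilon e^{a\tau}$. Thus $\epsilon_1=\inf_{a\ge0}M(a)>\epsilon$. Choose $\epsilon'\in(\epsilon,\epsilon_1)$, then $a_0>0$ with $1+a_0\mathrm E[\tilde z]>\epsilon'$, and then $k>0$ with
$$\epsilon'+e^{-a_0k}\le\min\{\epsilon_1,\ 1+a_0\mathrm E[\tilde z]\}.$$

Let $\tilde z_0$ equal $0$ with probability $\epsilon'$, and $-k$ otherwise. For $a\ge a_0$, its moment generating function is at most $\epsilon_1\le M(a)$. For $a\le a_0$, it is at most $1+a\mathrm E[\tilde z]\le M(a)$ by convexity. Therefore $\rho(\tilde z)\ge\rho(\tilde z_0)\ge\mathrm{VaR}_{1-\epsilon}(\tilde z_0)=0$. □

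### Proof of Corollary 2

Suppose that $\rho$ is exponentially monotone, and fix a bounded $\tilde z$ and $\eta>0$. Let $\tilde z_1=\mathrm E[\tilde z]+\eta+kB$, where $B$ is Bernoulli with mean $e^{-\sqrt k}$.

On some interval $[0,a_0]$ that does not depend on $k$,
$$\mathrm E[e^{a\tilde z}]\le e^{a(\mathrm E[\tilde z]+\eta)}\le\mathrm E[e^{a\tilde z_1}].$$
For large $k$ and all $a\ge a_0$,
$$\mathrm E[e^{a\tilde z_1}]\ge e^{a(\mathrm E[\tilde z]+k)-\sqrt k}\ge e^{a\operatorname{ess\,sup}\tilde z}\ge \mathrm E[e^{a\tilde z}].$$
Hence $\rho(\tilde z)\le\mathrm E[\tilde z]+\eta+O(ke^{-\sqrt k/q})$. Letting $k\to\infty$ and $\eta\to0$ gives $\rho\le\mathrm E$. The reverse inequality follows from Kusuoka's representation, so $\rho$ is the mean. Every other $\rho$ in the statement is covered by Theorem 2. □
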